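# A short proof of the $O(n^3/\log n)$ bound for maximum flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Hagerup, and Mehlhorn proved that a maximum flow in an $n$-vertex network with nonnegative real capacities can be found deterministically in $O(n^3/\log n)$ time on a uniform-cost RAM, with only $O(n^{8/3}(\log n)^{4/3})$ operations on flow values. We give a short proof of both bounds in the same model.

The original proof depends on pseudorandom permutations, estimates for their common subsequences, and a potential function. We replace the permutations by a greedy rule: a vertex scans the least loaded of the next few blocks in its row of the adjacency matrix. We replace the potential function by the fact that our augmenting paths meet each distance level at most once. Besides the augmenting-path theorem, the only result we import is the dynamic-tree data structure, which the original proof also uses.

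**Key words.** maximum flow, strongly polynomial algorithm, augmenting path, current-edge problem, load balancing, dynamic tree

**AMS subject classifications.** 68Q25, 68R10, 90C35

## 1. Introduction

For a network with $n$ vertices, $m$ edges, and real capacities, a maximum flow can be computed in $O(nm)$ time [KRT94, Or13]. Far faster algorithms exist for integer capacities [CKL22, Wi26], but their running times depend on the size of the numbers. A strongly polynomial bound of $O((nm)^{1-\epsilon})$ is a long-standing goal [DOSV25]. On dense networks, Cheriyan, Hagerup, and Mehlhorn [CHM96, Theorem 8.2] gained a logarithmic factor: their deterministic algorithm takes $O(n^3/\log n)$ time, and only $O(n^{8/3}(\log n)^{4/3})$ of its operations involve flow values. We know of no other proof of this theorem.

We prove the same theorem, as Theorem 5.1, with a different algorithm and an analysis by elementary counting. The bounds are not new, and we do not treat the randomized, integer-capacity, or parallel results of [CHM96]. Table 1 shows what has been replaced.

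**Table 1.** *The two proofs compared.*

| Task | [CHM96] | This paper |
|---|---|---|
| Moving flow | preflow pushes, with excess at many vertices | augmenting paths from a single vertex |
| Counting saturated tree edges | a potential built from "fooling heights" (§4, Lemma 7.4) | a path meets each label at most once (Lemma 5.3) |
| Counting tree edges lost to relabelings | common subsequences (Lemma 8.3) and Alon's permutations [Al90] | the pigeonhole principle (Lemmas 5.1 and 5.2) |
| Combining this with word-parallel search | block-preserving permutations and an averaging argument (Lemmas 8.2 and 8.5) | no extra step, since the rule acts on blocks |

Several ideas are taken from [CHM96]. We add the edges in order of decreasing capacity, our "balance" is their visible excess, and we search for edges by table look-up on packed bits. From the proof of their Lemma 7.4 we take the separate treatment of the last few edges used by a vertex, and the charging of small saturations to relabelings. Distance labels come from [GT88]. Growing an augmenting path and relabeling at dead ends follows [AO91], and its implementation with dynamic trees goes back to [ST83]. The use of crowded distance levels recalls [ET75].

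The obstacle in algorithms of this kind, isolated by Cheriyan and Hagerup [CH95], is that many vertices may send flow through the same neighbor. All of them must find new edges when that neighbor is relabeled. King, Rao, and Tarjan [KRT94] and Phillips and Westbrook [PW98] deal with this deterministically by balancing load, in algorithms whose time bounds are at least of order $nm$. Our rule is a much cruder form of their idea. A vertex compares the loads of $q\approx(n/\log n)^{1/3}$ blocks and then scans one block of $q$ machine words, so choosing costs no more than scanning. One fact drives the analysis: a vertex that will still use many edges has both many blocks to choose from and a crowded level below it.

Section 2 fixes the model. Section 3 presents the algorithm and reduces its cost to the number of tree edges it creates and the time spent finding them. Section 4 gives the search rule, §5 counts the tree edges and proves the theorem, and §6 raises two questions.

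## 2. Definitions and notation

A *network* consists of a vertex set $V$, distinct vertices $s$ and $t$, and a function $cap:V\times V\to\mathbb R_{\ge0}$ with $cap(v,v)=0$. We call every ordered pair $(v,w)$ an *edge*, with *tail* $v$ and *head* $w$; absent edges have capacity zero. Put $V^+=V\setminus\{s,t\}$.

A *flow* is a function $f\le cap$ on $V\times V$ such that $f(v,w)=-f(w,v)$ for all $v,w$, and $\sum_w f(v,w)=0$ for all $v\in V^+$. Its value is $\sum_v f(v,t)$. By the augmenting-path theorem [FF62], $f$ has maximum value if every path from $s$ to $t$ contains an edge on which $f=cap$.

The machine model is that of [CHM96]. Flow values can be copied, added, subtracted, and compared, and each such action is a *flow operation*. All other data are integers of $O(\log n)$ bits, for which multiplication and integer division are also available. Every operation takes unit time. Logarithms are to base 2.

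If the input has $n_0\ge2$ vertices, let $\ell=\lceil\log n_0\rceil$, and let $q$ be the least integer with $q^3\ell\ge n_0$. Then $q\ge2$, so $q^3\ell\le8(q-1)^3\ell<8n_0$. After adding isolated vertices we may therefore assume that
$$n=|V|=q^3\ell,\qquad \ell=\Theta(\log n),\qquad 2^\ell\le2n,\qquad q=\Theta\big((n/\log n)^{1/3}\big).$$

We use the *dynamic trees* of Sleator and Tarjan [ST83, ST85]. They maintain a forest on $V$ whose edges point towards the roots and carry real costs, under the following operations:

- find the root of a vertex, or the cost of an edge;
- find the cheapest edge on the path from a nonroot vertex to its root, breaking ties towards the root;
- add a number to all costs on such a path;
- create an edge of given cost from a root to a vertex of another tree, or cut an edge.

Starting with no edges, $k$ operations take $O((n+k)\log n)$ time. Costs are subjected only to flow operations.

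## 3. The incremental augmenting-path algorithm

The algorithm maintains a *residual capacity* $r(v,w)$ for each edge, a *balance* $b(v)$ and an integer *label* $d(v)$ for each vertex, and a forest $F$. An edge $(v,w)$ is *residual* if $r(v,w)>0$. It is *eligible* if, in addition, $d(v)=d(w)+1$.

The edges of positive capacity are added one per *round*, largest first. For $v\in V^+$, the balance $b(v)$ is the net flow into $v$ minus the capacity of the edges out of $v$ that have not yet been added. Adding an edge may make one balance positive, and the rest of the round sends this surplus to vertices of negative balance. We set $b(s)=b(t)=-\infty$. This is only a flag: additions leave it unchanged, and it is omitted from minima.

For now, $search(z)$ may be any function that returns the head of an eligible edge out of $z$ if there is one, and *nil* otherwise.

```
INCREMENTAL AUGMENTING-PATH ALGORITHM:
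  r := 0;  F := ∅;  d(s) := n;  d(v) := 0 for all v ≠ s;
  b(s) := b(t) := −∞;  b(v) := −Σ_w cap(v,w) for all v ∈ V⁺;
  for each edge (u,u') with cap(u,u') > 0, by nonincreasing capacity
  do                                                      (* a round *)
    Δ := cap(u,u');
    if d(u) ≤ d(u') then (x,y) := (u,u') else (x,y) := (u',u) fi;
    r(x,y) := r(x,y) + Δ;  b(x) := b(x) + Δ;              (* add *)
    while b(x) > 0
    do
      z := the root of x in F;
      if b(z) < 0
      then                                                (* augment *)
        P := the path in F from x to z;
        δ := min{ b(x), −b(z), min of r over P };
        for all (v,w) on P, decrease r(v,w) and increase r(w,v) by δ;
        b(x) := b(x) − δ;  b(z) := b(z) + δ;
        cut all edges (v,w) of P with r(v,w) = 0;
      else
        w := search(z);
        if w ≠ nil
        then put (z,w) into F;                            (* link *)
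        else cut all edges of F with head z;              (* relabel *)
             d(z) := d(z) + 1;
        fi;
      fi;
    od;
  od;
  return f := cap − r.
```

A *step* is an addition, an augmentation, a link step, or a relabeling. A *link* is one uninterrupted stay of an edge in $F$, and $\sharp links$ is the total number of links. A link is *saturated* if it is cut by an augmentation and *broken* if it is cut by a relabeling. (Broken links are the PTR events of [CHM96].) An *epoch* of $v$ is a maximal period during which $d(v)$ is constant. Observe that $\Delta$ never increases and that every edge added so far has capacity at least $\Delta$.

**Lemma 3.1.** *The following hold between steps.*

(a) *We have $r\ge0$, and $r(v,w)+r(w,v)$ is the total capacity of the edges added between $v$ and $w$. For $v\in V^+$,*
$$b(v)=\sum_w\big(r(v,w)-cap(v,w)\big).$$

(b) *During a round, $b(x)\le\Delta$ and no other balance is positive. A vertex of negative balance has had negative balance from the start, has its initial label, and has never been the tail of a link.*

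(c) *Every residual edge $(v,w)$ satisfies $d(v)\le d(w)+1$, and every edge of $F$ is eligible.*

(d) *An edge can become eligible only through a relabeling of its tail.*

*Proof.* We use induction on the number of steps.

An addition clearly preserves (a). An augmentation preserves $r\ge0$ and each sum $r(v,w)+r(w,v)$. It changes $\sum_w r(v,w)$ by $-\delta$ for $v=x$, by $\delta$ for $v=z$, and not at all for other $v$. This proves (a).

By the choice of $\delta$, an augmentation leaves $b(x)\ge0$ and $b(z)\le0$. Hence each round ends with no positive balance, and a nonnegative balance never becomes negative. Since a vertex is relabeled or given an outgoing link only when its balance is nonnegative, (b) follows.

The value $r(v,w)$ increases only when $d(v)\le d(w)$. Such an increase neither violates the inequality in (c) nor makes $(v,w)$ eligible. When $z$ is relabeled, every residual edge $(z,w)$ has $d(z)\le d(w)$, so the inequality survives. The relabeling cannot make an edge $(v,z)$ eligible, because that edge would have been residual with $d(v)=d(z)+2$ beforehand. This gives (d) and the first half of (c).

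Finally, only roots are relabeled. An edge of $F$ therefore loses eligibility only when its residual capacity drops to zero or its head is relabeled, and in both cases it is cut. In particular, labels decrease along $F$, so $F$ is indeed a forest. ∎

**Lemma 3.2.** *All labels are less than $2n$. Hence there are at most $2n^2$ epochs and fewer than $2n^2$ relabelings.*

*Proof.* Just after a relabeling of $z$ we have $b(x)>0$ and $d(z)\le d(x)$. Let $S$ be the set of vertices then reachable from $x$ along residual edges. We claim that $S$ contains a vertex of negative balance. This is clear if $S$ contains $s$ or $t$. Otherwise, since no residual edge leaves $S$, Lemma 3.1(a) gives
$$\sum_{v\in S}b(v)=\sum_{v,w\in S}r(v,w)-\sum_{v\in S,\;w\in V}cap(v,w)\le0,$$
and the claim follows from $b(x)>0$. A vertex of negative balance has label at most $n$, by Lemma 3.1(b). Lemma 3.1(c) now yields $d(x)\le n+(n-1)$. ∎

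**Lemma 3.3.** *The links out of a vertex in one epoch have distinct heads. The algorithm stops after $O(n^2+\sharp links)$ steps and returns a maximum flow.*

*Proof.* A link is cut only when its edge ceases to be eligible, so the first statement follows from Lemma 3.1(d). By Lemma 3.2, $\sharp links$ is therefore finite. Each augmentation cuts a link, ends a round, or raises $b(z)$ to zero, and the last of these happens at most once per vertex. There are at most $n^2$ rounds and fewer than $2n^2$ relabelings, so the bound on the number of steps follows.

At termination no balance is positive. Suppose that $b(v)<0$ for some $v\in V^+$. By Lemma 3.1(b), $v$ always had label $0$ and was never the tail of a link. Every edge $(v,w)$ of positive capacity was therefore added with $(x,y)=(v,w)$, and $r(v,w)$ never decreased. Thus $r(v,w)\ge cap(v,w)$ for all $w$, which contradicts $b(v)<0$.

So $b=0$ on $V^+$, and Lemma 3.1(a) shows that $f=cap-r$ is a flow. Since $d(s)=n$ and $d(t)=0$, Lemma 3.1(c) excludes a simple path of residual edges from $s$ to $t$. Hence $f$ is maximum. ∎

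We store $r$ in a matrix and $F$ as dynamic trees. The cost of a link $(v,w)$ is the current value of $r(v,w)$, and augmentations update only these costs. When the link is cut, the flow sent over it equals the matrix entry for $(v,w)$ minus the final cost. We then subtract this amount from the entry for $(v,w)$ and add it to the entry for $(w,v)$. An addition updates the matrix directly, which is legitimate because $d(x)\le d(y)$ implies $(x,y)\notin F$. Thus *the matrix is exact on all pairs of vertices not joined by a link*. Before returning $f$, we empty $F$ in the same way.

**Lemma 3.4.** *Apart from the work needed to support search, the algorithm takes $O((n^2+\sharp links)\log n)$ time.*

*Proof.* Initialization and sorting take $O(n^2\log n)$ time. For relabelings, we keep a doubly linked list of the children of each vertex. After an augmentation, we cut the cheapest edge on the path from $x$ to its current root for as long as such an edge exists and has cost zero. Because ties are broken towards the root, this removes all edges of $P$ of cost zero. Each step thus uses $O(1)$ tree operations, plus $O(1)$ for each link that it cuts. Now apply Lemma 3.3. ∎

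## 4. A greedy solution to the current-edge problem

Divide $V$ into $q^2$ *blocks* of $q\ell=n/q^2$ vertices each, and divide each block into $q$ *segments* of $\ell$ vertices each. At any time a vertex *occupies* at most one block, namely the block that it is scanning for eligible edges. The *load* of a block is the number of vertices that occupy it, and it is kept in a counter.

Each vertex $v$ has a list $L_v$ of blocks and a list $W_v$ of segments. At the beginning of each epoch of $v$, the list $L_v$ contains all blocks, $W_v$ is empty, and $v$ occupies no block.

```
FUNCTION search(v: vertex): vertex;
  loop
    while W_v ≠ ∅
    do
      if the first segment on W_v contains a w with (v,w) eligible
      then return such a w
      else delete that segment from W_v fi;
    od;
    let v leave the block that it occupies, if any;
    if L_v = ∅ then return nil fi;
    among the first q blocks on L_v (all of them, if there are fewer),
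      choose a block B of minimum load;
    delete B from L_v;  let v occupy B;  W_v := the segments of B;
  end loop.
```

**Lemma 4.1.** *The function search meets its specification. It can be supported in $O(n^3/\log n+\sharp links)$ total time, using $O(n^2+\sharp links)$ flow operations.*

*Proof.* Assume inductively that all earlier answers were correct, so that Lemma 3.1 holds up to the present call. By part (d) of that lemma, a segment deleted from $W_v$ contains no head of an eligible edge out of $v$ for the rest of the epoch. The answer *nil* is given only after all segments have been deleted, so it is correct. Any other answer is plainly correct.

To test a segment $I$ in constant time, we maintain two kinds of $\ell$-bit integers. For each vertex $v$, the integer $R[v,I]$ marks the vertices $w\in I$ whose matrix entry for $(v,w)$ is positive. For $-1\le k<2n$, the integer $D[k,I]$ marks the vertices of $I$ with label $k$. Each addition, cut, or relabeling affects at most two of these bits. A bit can be read or changed in constant time with a table of powers of two, and only the updates of $R$ require flow operations.

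When $search(v)$ is called, $v$ is a root, so no link joins it to a vertex with label $d(v)-1$. The matrix is therefore exact on these pairs. It follows that the heads in $I$ of eligible edges out of $v$ are precisely the common 1-bits of $R[v,I]$ and $D[d(v)-1,I]$. We precompute a table that gives, for any two $\ell$-bit integers, the position of a common 1-bit if one exists. It has $4^\ell\le4n^2$ entries and can be built in $O(n^2\log n)$ time.

Choosing a block and deleting its segments take $O(q)$ time. An epoch therefore costs $O(q^2\cdot q)=O(n/\ell)$ time, including the initialization of $L_v$, plus constant time per call. There are at most $2n^2$ epochs, and each call is followed by a link step or a relabeling. ∎

## 5. The number of links

Call a link *late* if it is one of the last $n/q$ links out of its tail in its epoch, and *early* otherwise. This distinction is made only in the analysis. By Lemma 3.2,
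$$\text{there are at most } 2n^3/q \text{ late links.}\tag{1}$$

**Lemma 5.1.** *Let $(v,w)$ be an early link.*

(a) *As long as the link exists, at least $n/q$ vertices have label $d(w)$.*

(b) *When $v$ chose the block containing $w$ in this epoch, the load of that block was less than $n/q$.*

*Proof.* Consider the next $n/q$ links out of $v$. They belong to the same epoch and have distinct heads, by Lemma 3.3. By Lemma 3.1(d), their edges have been eligible since the epoch began. While $(v,w)$ is in $F$, all their heads therefore have label $d(v)-1=d(w)$. This proves (a).

Each of these $n/q$ heads lies in the block of $w$ or in a block that $v$ chooses later in the epoch. A block has $n/q^2$ vertices, so $L_v$ contained at least $q$ blocks when the block of $w$ was chosen. The minimum was thus taken over $q$ loads whose sum was at most $n-1$. This proves (b). ∎

**Lemma 5.2.** *At most $2n^3/q$ early links are broken. Hence at most $4n^3/q$ links are broken in all.*

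*Proof.* Consider the early links broken by one relabeling of a vertex $w$. Only roots call *search*, so the tails of these links all occupy the block of $w$. When the last of them chose this block, the others were already there. By Lemma 5.1(b), there are therefore at most $n/q$ such links. The claims follow from Lemma 3.2 and (1). ∎

**Lemma 5.3.** $\sharp links\le9n^3/q$.

*Proof.* Call a link $(v,w)$ *small* if $r(v,w)<\Delta$ when it is created, and *large* otherwise.

*Claim 1. There are at most $4n^3/q$ small links.*

The links between two vertices $v$ and $w$, in either direction, exist at disjoint times. By Lemma 5.2, it suffices to show that a link $(v,w)$ is large if it is the first link between these vertices, or if the preceding one was saturated.

Let $\Delta_0$ be the value of $\Delta$ when the link is created. Go back to the start of the execution in the first case, and to the saturation in the second. At that moment $r(v,w)$ and $r(w,v)$ are both zero, or one is zero and the other is the total capacity added between $v$ and $w$. So $r(v,w)$ is zero or at least $\Delta_0$. Until the link is created, $r(v,w)$ changes only through additions, each of which increases it by at least $\Delta_0$. Since it is positive when the link is created, it is then at least $\Delta_0$.

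*Claim 2. At most $qn^2$ links are early, large, and saturated.*

Give each augmentation the *weight* $\delta/\Delta$. By Lemma 3.1(b), the weights in one round sum to at most $1$, so all weights together sum to at most $n^2$.

The augmentations through a large saturated link use up its initial residual capacity, which is at least the value of $\Delta$ at its creation. As $\Delta$ never increases, their weights sum to at least $1$.

On the other hand, the heads of the links on one augmenting path have distinct labels. By Lemma 5.1(a), the path contains at most $q$ early links. Summing the weight of each augmentation over the early links on its path gives at most $qn^2$, which proves the claim.

Every early link is eventually cut, because another link out of its tail follows it. So each link is late, or early and broken, or small, or counted in Claim 2. By (1), Lemma 5.2, and the two claims,
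$$\sharp links\le\frac{2n^3}{q}+\frac{2n^3}{q}+\frac{4n^3}{q}+qn^2\le\frac{9n^3}{q},$$
where the last inequality uses $q^2\le n$. ∎

**Theorem 5.1.** *In the model of §2, a deterministic algorithm finds a maximum flow in any $n$-vertex network with nonnegative real capacities in $O(n^3/\log n)$ time, using $O(n^{8/3}(\log n)^{4/3})$ flow operations.*

*Proof.* The algorithm of §3, with the search function of §4, is correct by Lemmas 3.3 and 4.1. By Lemmas 3.4 and 5.3, the work outside the search takes
$$O\big((n^3/q)\log n\big)=O\big(n^{8/3}(\log n)^{4/3}\big)$$
time, and hence at most that many flow operations. By Lemma 4.1, the search adds $O(n^3/\log n)$ time and $O(n^3/q)$ flow operations. ∎

## 6. Open problems

(1) With randomization, $O(n^{5/2}\log n)$ flow operations suffice with high probability [CHM96, Theorem 8.1(c)]. Is there an equally simple deterministic search rule that comes close to this bound and keeps the running time at $O(n^3/\log n)$?

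(2) Can both bounds of Theorem 5.1 be obtained by a simple algorithm without dynamic trees?
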